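# On the regularity of locally unique φ-projections in the discrete finite case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known differentiability results for φ-projections on parametric sets of finite measures rest on two assumptions: the φ-projection is unique for all inputs close to the one of interest, and a certain Hessian matrix is invertible. We determine exactly for which smooth functions φ the first assumption implies the second. The criteria are monotonicity properties of the functions $x\mapsto\{\phi'(x)-c\}/\{x\phi''(x)\}$. When they hold, a locally unique positive φ-projection on an arbitrary compact set is locally Lipschitz, and it is continuously differentiable if the set is a smooth model. This covers all power divergences as well as the Jensen–Shannon and Vincze–Le Cam divergences. When the criterion for probability vectors fails, we construct a polynomial model on which the φ-projection is locally unique and yet the minimum φ-divergence estimator converges at rate $n^{-1/6}$. This happens for every sum of two or more distinct power divergences, and in particular for the symmetrized Kullback–Leibler divergence.

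## 1 Introduction

A φ-projection of a distribution $q_0$ on a set $\mathcal M$ is a minimizer over $\mathcal M$ of a φ-divergence relative to $q_0$. The notion extends the $I$-projections of Csiszár (1975). In statistics, $\mathcal M$ is a model that need not contain $q_0$, and the φ-projection of the empirical distribution is the minimum φ-divergence estimator. Its large-sample behavior is governed by the regularity of the φ-projection as a function of its input.

On finite spaces, the continuity of φ-projections on convex sets was studied by Gietl and Reffel (2017), and the asymptotics under parametric misspecification by Jiménez-Gamero et al. (2011). Geenens, Kojadinovic and Martini (2024, Theorem 19) proved continuous differentiability under two main assumptions. The first is that the φ-projection is unique for every input in a neighborhood of $q_0$. The second, familiar from White (1982), is that the Hessian matrix of the objective function is invertible. They pointed out that the second does not follow from unicity at $q_0$ alone. They verified it for affine models, and suggested checking both assumptions case by case otherwise.

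The aim of this work is to decide whether unicity *in a neighborhood* already implies invertibility. The answer depends on φ, and we give a necessary and sufficient condition in each of three natural settings. For all the divergences tabulated by Geenens et al. (2024), invertibility is automatic for regularly parametrized sets of probability vectors. Local unicity then even yields Lipschitz continuity, and thus $\sqrt n$-consistency, on compact sets that are neither smooth nor convex. On the other hand, the implication holds for the Kullback–Leibler divergence and for its reverse, but is false for their sum.

The closest earlier results concern the Euclidean distance. There, the nearest-point map on a $C^2$ manifold is continuously differentiable on the interior of the set where it is single-valued (Dudek and Holly, 1994; Leobacher and Steinicke, 2021); see Federer (1959, Theorem 4.8) for general closed sets. The underlying fact is that a nearest point remains nearest when the input moves straight towards it. This fact extends to Bregman distances, hence to the Kullback–Leibler divergence (Bauschke et al., 2009, Proposition 3.2). Regularity results for Bregman proximal maps under a prox-regularity assumption are given by Laude et al. (2020). A general φ-divergence is neither a metric nor a Bregman distance, and we are not aware of an earlier characterization, or of a counterexample with $\phi''>0$.

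Section 2 sets up the problem. Section 3 states the three characterizations, and Section 4 applies them to specific divergences and to estimation. Proofs are collected in the appendices.

## 2 Preliminaries on φ-projections

### 2.1 Notation

Let $\mathcal P_m$ be the set of probability vectors of $\mathbb R^m$, let $\mathcal P_m^+=\mathcal P_m\cap(0,\infty)^m$, and let $\mathbf 1=(1,\dots,1)$. Norms are Euclidean and $J[\cdot]$ denotes a Jacobian matrix. The following condition is assumed throughout.

**Condition 1 (Smoothness of φ).** The function $\phi:(0,\infty)\to\mathbb R$ is four times continuously differentiable and $\phi''>0$.

We set $\phi(0)=\lim_{x\to0^+}\phi(x)\in\mathbb R\cup\{\infty\}$ and
$$
D_\phi(s\mid t)=\sum_{i=1}^m t_i\,\phi(s_i/t_i),\qquad s\in[0,\infty)^m,\ t\in(0,\infty)^m. \tag{1}
$$
Let $\mathcal I$ be the open interval $\phi'((0,\infty))$, let $\psi:\mathcal I\to(0,\infty)$ be the inverse of $\phi'$, and let $g=\psi/\psi'$. Then $g$ is positive and $C^2$, and $g(\phi'(x))=x\phi''(x)$. The gradient and the Hessian matrix of $D_\phi(\cdot\mid t)$ at a positive vector $s$ are
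$$
y(s,t)=\big(\phi'(s_i/t_i)\big)_{i\le m},\qquad W(s,t)=\operatorname{diag}\big(g(y_i(s,t))/s_i\big). \tag{2}
$$

### 2.2 Locally unique φ-projections

A φ-projection of $t$ on a nonempty compact set $\mathcal M\subset[0,\infty)^m$ is a minimizer of $D_\phi(\cdot\mid t)$ over $\mathcal M$. The function (1) is continuous with values in $\mathbb R\cup\{\infty\}$. Hence φ-projections exist, and if $t_n\to t\in(0,\infty)^m$, every cluster point of φ-projections of the $t_n$ is a φ-projection of $t$.

**Definition 2 (Projection problem).** A *problem* consists of an integer $m$, a nonempty compact set $\mathcal M$, a set $\mathcal T$ of inputs and a vector $t_0\in\mathcal T$. We distinguish three types:

- (P), probability vectors: $\mathcal M\subset\mathcal P_m$ and $\mathcal T=\mathcal P_m^+$;
- (F), finite measures: $\mathcal M\subset[0,\infty)^m$ and $\mathcal T=(0,\infty)^m$;
- (H), the hybrid case: $\mathcal M\subset\mathcal P_m$ and $\mathcal T=(0,\infty)^m$.

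Type (P) is the usual statistical setting. The general theory of Geenens et al. (2024) is of type (F), and their applications are of type (H). For probability vectors we often write $p,q$ instead of $s,t$.

**Condition 3 (Local unicity).** Every $t$ in some neighborhood $\mathcal N(t_0)$ of $t_0$ in $\mathcal T$ has a unique φ-projection $\mathcal S^*(t)$ on $\mathcal M$, and $s_0=\mathcal S^*(t_0)$ belongs to $(0,\infty)^m$.

By the cluster point property, $\mathcal S^*$ is then continuous on $\mathcal N(t_0)$. The next condition is assumed only where stated.

**Condition 4 (Smooth model).** We have $\mathcal M=\mathcal S(\bar\Theta)$, where $\Theta\subset\mathbb R^k$ is open and bounded and $\mathcal S$ is continuous and injective on $\bar\Theta$ and $C^2$ on $\Theta$. Moreover, $s_0=\mathcal S(\theta_0)$ with $\theta_0\in\Theta$, and $J_0=J[\mathcal S](\theta_0)$ has rank $k$.

Under Condition 4 we write
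$$
f(\theta,t)=D_\phi(\mathcal S(\theta)\mid t),\qquad H_0=\nabla^2_\theta f(\theta_0,t_0).
$$
The invertibility condition of Geenens et al. (2024) says that $H_0$ is positive definite. We also put $\Delta=\operatorname{diag}(g(y_i(s_0,t_0))/t_{0,i})$, so that the Jacobian matrix of $y(s_0,\cdot)$ at $t_0$ is $-\Delta$.

The following property replaces invertibility when $\mathcal M$ is arbitrary.

**Definition 5 (Stability).** A problem satisfying Condition 3 is *stable* if there exist $\kappa>0$, a neighborhood $U$ of $s_0$ and a neighborhood $V\subset\mathcal N(t_0)$ of $t_0$ in $\mathcal T$ such that
$$
D_\phi(s\mid t)\ge D_\phi(\mathcal S^*(t)\mid t)+\kappa\|s-\mathcal S^*(t)\|^2,\qquad s\in\mathcal M\cap U,\ t\in V. \tag{3}
$$

The next result, proven in Appendix A, gathers standard consequences. Formula (4) is that of Geenens et al. (2024, Corollary 20).

**Proposition 6.** *Assume Condition 3.*

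(i) *If the problem is stable, $\mathcal S^*$ is Lipschitz on a neighborhood of $t_0$ in $\mathcal T$.*

(ii) *If the problem is stable and Condition 4 holds, $H_0$ is positive definite. The φ-projection is then unique and continuously differentiable on a neighborhood of $t_0$ in $\mathbb R^m$, and*
$$
J[\mathcal S^*](t_0)=J_0H_0^{-1}J_0^\top\Delta. \tag{4}
$$

(iii) *If Condition 4 holds and $H_0$ is singular, $\|\mathcal S^*(t)-s_0\|/\|t-t_0\|$ is unbounded as $t\to t_0$ in $\mathcal T$.*

*Remark 1.* Three simple obstructions explain our assumptions. The rank requirement excludes reparametrizations such as $\theta\mapsto\theta^3$. The requirement $\phi''>0$ excludes the example $\phi(x)=(x-1)^4$ of Geenens et al. (2024, Remark 2). Finally, unicity at a single input suffices for no φ. Indeed, for $p_0\ne q_0$ in $\mathcal P_3^+$, the implicit function theorem provides a regular curve through $p_0$ along which $D_\phi(\mathcal S(\theta)\mid q_0)=D_\phi(p_0\mid q_0)+\theta^4$.

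## 3 On the stability of locally unique φ-projections

### 3.1 Framework

All our criteria involve the functions
$$
\rho_c(x)=\frac{\phi'(x)-c}{x\,\phi''(x)},\qquad x\in(0,\infty),\ c\in\mathbb R. \tag{5}
$$
Their monotonicity decides whether a small move of the input towards its φ-projection produces a quadratic gain. The following lemma, proven in Appendix A, turns such a gain into stability. The use of a fixed point theorem for this purpose goes back to Vlasov (1961); see also Leobacher and Steinicke (2021, Lemma 3). Balls in $\mathcal T$ are taken in its affine hull.

**Lemma 7.** *Assume Condition 3. Let $U\subset(0,\infty)^m$ and $V\subset\mathcal T$ be closed balls centered at $s_0$ and $t_0$. Suppose that, for every $r>0$, there exist $\beta,\kappa>0$ and a continuous map $R:(\mathcal M\cap U)\times V\to\mathcal T$ such that $\|R(s,t)-t\|\le r$ and*
$$
D_\phi(s'\mid R(s,t))-D_\phi(s\mid R(s,t))\ge\beta\{D_\phi(s'\mid t)-D_\phi(s\mid t)\}+\kappa\|s'-s\|^2 \tag{6}
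$$
*for all $s,s'\in\mathcal M\cap U$ and $t\in V$. Then the problem is stable.*

### 3.2 The case of probability vectors

Call $c\in\mathbb R$ *one-sided* if, for some $\lambda\in\mathbb R$, the function $x\mapsto\rho_c(x)-\lambda(x-1)$ is everywhere nonnegative or everywhere nonpositive. Every $c\notin\mathcal I$ is one-sided, with $\lambda=0$.

**Condition 8 (Monotonicity).** The function $\rho_c$ is nondecreasing for every $c$ that is not one-sided.

Our main result is the following dichotomy. It is proven in Appendix B.

**Theorem 9 (Problems of type (P)).**

(i) *If Condition 8 holds, every problem of type* (P) *satisfying Condition 3 is stable.*

(ii) *If Condition 8 fails, there is a problem of type* (P) *with $m\le6$ that satisfies Conditions 3 and 4, with $\mathcal S$ polynomial of degree at most four, and for which $H_0$ is singular. Moreover, as $q\to q_0$ in $\mathcal P_m^+$,*
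$$
\mathcal S^*(q)=\mathcal S^*(q_0)+\{\ell(q-q_0)\}^{1/3}\,v+o(\|q-q_0\|^{1/3}), \tag{7}
$$
*where $\mathbf 1^\top v=0$ and $\ell$ is a linear form with $\ell(v)>0$.*

By Proposition 6, Condition 8 is therefore equivalent to each of the following statements about problems of type (P):

- local unicity implies local Lipschitz continuity on all compact sets;
- local unicity implies invertibility on all smooth models;
- local unicity implies differentiability on all smooth models.

### 3.3 The case of finite measures

For problems of type (F), adding a linear function to φ changes the φ-projections, so a normalization is needed. We assume that $0\in\mathcal I$, which holds under the usual convention $\phi'(1)=0$. The next two results are proven in Appendix C.

**Theorem 10 (Problems of type (F)).** *Assume that $0\in\mathcal I$. If $\rho_0$ is strictly increasing, every problem of type* (F) *satisfying Condition 3 is stable. Otherwise, there is a problem of type* (F) *satisfying Conditions 3 and 4, with $m=2$, $k=1$ and $\mathcal S$ analytic, for which $H_0=0$.*

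**Theorem 11 (Problems of type (H)).** *Suppose that, for every $c\in\mathcal I$, the function $\rho_c$ is strictly increasing on at least one of the intervals $(0,\psi(c)]$ and $[\psi(c),\infty)$. Then every problem of type* (H) *satisfying Condition 3 is stable. Otherwise, there is a problem of type* (H) *satisfying Conditions 3 and 4, with $m=5$, $k=1$, $t_0\in\mathcal P_5^+$ and $\mathcal S$ analytic, for which $H_0=0$.*

## 4 Applications to minimum φ-divergence estimators

The propositions of this section are proven in Appendix D.

### 4.1 Classical divergences

One easily checked property implies all three criteria.

**Proposition 12.** *If $x\mapsto x\phi'''(x)/\phi''(x)$ is nonincreasing, then $\rho_c$ is strictly increasing for every $c\in\mathcal I$.*

**Table 1.** Divergences to which Proposition 12 applies.

| Divergence | $\phi''(x)$, up to a positive factor | $x\phi'''(x)/\phi''(x)$ |
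|---|---|---|
| Power, $\lambda\in\mathbb R$ (Cressie and Read, 1984) | $x^{\lambda-1}$ | $\lambda-1$ |
| Jensen–Shannon | $1/\{x(1+x)\}$ | $-1-x/(1+x)$ |
| Vincze–Le Cam | $(1+x)^{-3}$ | $-3x/(1+x)$ |
| Negative exponential (Lindsay, 1994) | $x^{-3}e^{-1/x}$ | $-3+1/x$ |

The first row contains the Kullback–Leibler divergence, its reverse (maximum likelihood), the squared Hellinger divergence, the $\chi^2$ divergences of Pearson and Neyman, and the α-divergences. Table 1 thus includes every divergence tabulated by Geenens et al. (2024). Theorems 9–11 and Proposition 6 give the following result.

**Corollary 13.** *For the divergences of Table 1, Condition 3 implies that $\mathcal S^*$ is Lipschitz near $t_0$ in every problem of type* (P) *or* (H)*. Conditions 3 and 4 together imply that $H_0$ is positive definite and that $\mathcal S^*$ is continuously differentiable near $t_0$, with Jacobian matrix* (4)*. The same holds for type* (F) *when φ is normalized so that $\phi'(1)=0$.*

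For these divergences, a unique positive φ-projection can therefore fail to be locally Lipschitz only at a limit of inputs that have several φ-projections.

### 4.2 Sums of power divergences

Condition 8 is not preserved under addition. In the convex cone generated by the power divergences, it holds only on the extreme rays.

**Proposition 14.** *Let $\phi''(x)=\sum_{j=1}^d w_jx^{\lambda_j-1}$ with $w_j>0$ and $\lambda_1>\dots>\lambda_d$. Then Condition 8 holds if and only if $d=1$.*

The best known such sum is the Jeffreys, or symmetrized Kullback–Leibler, divergence, for which $\phi(x)=(x-1)\log x$. In this case a trinomial model with one parameter suffices.

**Proposition 15.** *Let $\phi(x)=(x-1)\log x$, and let $a\approx0.0136$ be the unique solution in $(0,1/3)$ of*
$$
\log\frac{1-a}{2a}=\frac{2}{1-a}+\frac{9a+3}{2}. \tag{8}
$$
*Then the conclusion of Theorem 9* (ii) *holds with $m=3$, $k=1$, $q_0=(1/6,1/6,2/3)$ and $\mathcal S^*(q_0)=(a/2,a/2,1-a)$.*

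*Remark 2.* For the Jeffreys divergence, $x\phi''(x)=1+1/x$ is decreasing. Hence $\rho_c$ is strictly increasing on $[\psi(c),\infty)$, and the criterion of Theorem 11 holds. Types (P) and (H) thus have different answers. In Proposition 15, all probability vectors near $q_0$ have a unique φ-projection, but some unnormalized vectors arbitrarily close to $q_0$ do not.

### 4.3 Asymptotics

Let $q_n$ be the vector of relative frequencies of $n$ independent draws from $q_0\in\mathcal P_m^+$. Then $\sqrt n(q_n-q_0)$ is asymptotically centered normal with covariance matrix $\Sigma_{q_0}=\operatorname{diag}(q_0)-q_0q_0^\top$, which is positive definite on $\mathbf 1^\perp$. Under Condition 3, $\mathcal S^*(q_n)$ is well defined with probability tending to one. The next corollary follows from Proposition 6, Theorem 9, the delta method and the continuous mapping theorem.

**Corollary 16.**

(i) *Under Conditions 3 and 8, $\sqrt n\{\mathcal S^*(q_n)-\mathcal S^*(q_0)\}$ is bounded in probability in every problem of type* (P)*. If Condition 4 also holds, it is asymptotically centered normal with covariance matrix $J[\mathcal S^*](q_0)\,\Sigma_{q_0}\,J[\mathcal S^*](q_0)^\top$.*

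(ii) *For the models of Theorem 9* (ii) *and Proposition 15, $n^{1/6}\{\mathcal S^*(q_n)-\mathcal S^*(q_0)\}$ converges weakly to $Z^{1/3}v$, where $Z$ is centered normal with positive variance.*

Limits of the form (ii) are known for other estimators with a degenerate Hessian matrix, such as Fréchet means on spheres (Eltzner and Huckemann, 2019). Here they occur although the minimizer is unique for all nearby distributions. The models in (ii) are necessarily misspecified, since $H_0=J_0^\top W(q_0,q_0)J_0$ when $q_0\in\mathcal M$.

## A Proofs of the results of Sections 2 and 3.1

**Proof of Proposition 6.** (i) We may take $U$ and $V$ to be closed balls of positive vectors with $\mathcal S^*(V)\subset U$. Let $t,t'\in V$, $s=\mathcal S^*(t)$ and $s'=\mathcal S^*(t')$. Adding two instances of (3) gives
$$
2\kappa\|s-s'\|^2\le D_\phi(s'\mid t)-D_\phi(s\mid t)-D_\phi(s'\mid t')+D_\phi(s\mid t')\le C\|s-s'\|\,\|t-t'\|,
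$$
where $C$ bounds the norm of the mixed second derivative of $D_\phi$ on $U\times V$.

(ii) Expanding (3) with $t=t_0$ and $s=\mathcal S(\theta)$ shows that $H_0-2\kappa J_0^\top J_0$ is positive semi-definite. Hence $H_0$ is positive definite. For $t\in(0,\infty)^m$ near $t_0$, all φ-projections of $t$ are near $s_0$. Since $\mathcal S$ is a homeomorphism onto $\mathcal M$, their parameters are zeros of $\nabla_\theta f(\cdot,t)$ near $\theta_0$. The Jacobian matrix of $\nabla_\theta f(\theta_0,\cdot)$ at $t_0$ is $-J_0^\top\Delta$, so the implicit function theorem gives the remaining claims.

(iii) Let $H_0z=0$ with $z\neq0$, and let $v=J_0z\ne0$. For small $\epsilon$, we have $t_0+\epsilon v\in\mathcal T$; write $\mathcal S^*(t_0+\epsilon v)=\mathcal S(\theta_\epsilon)$. If the ratio were bounded, the rank assumption would give $\theta_\epsilon-\theta_0=O(\epsilon)$. Then
$$
0=z^\top\nabla_\theta f(\theta_\epsilon,t_0+\epsilon v)=-\epsilon\,v^\top\Delta v+o(\epsilon),
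$$
which is impossible because $\Delta$ is positive definite. ∎

**Proof of Lemma 7.** Let $V_r$ be the closed ball of radius $r$ centered at $t_0$. Choose $r$ such that $V_{2r}\subset V\cap\mathcal N(t_0)$ and $\mathcal S^*(V_{2r})\subset U$, and take the corresponding $R$, $\beta$ and $\kappa$. Fix $t'\in V_r$. The map
$$
t\mapsto t'+t-R(\mathcal S^*(t),t)
$$
is continuous from $V_{2r}$ to itself, so it has a fixed point $t$ by Brouwer's theorem. With $s=\mathcal S^*(t)$, we have $R(s,t)=t'$, and the term in braces in (6) is nonnegative. Therefore
$$
D_\phi(s'\mid t')-D_\phi(s\mid t')\ge\kappa\|s'-s\|^2,\qquad s'\in\mathcal M\cap U.
$$
Taking $s'=\mathcal S^*(t')$ shows that $s=\mathcal S^*(t')$. Thus (3) holds on $V_r$. ∎

## B Proofs of the results of Section 3.2

We first define the curves that play the role of Euclidean rays. Let $p,q\in\mathcal P_m^+$, $y=y(p,q)$ and $\beta>0$. Consider the equation
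$$
\sum_{i=1}^m\frac{p_i}{\psi(\alpha+\beta y_i)}=1 \tag{9}
$$
in the unknown $\alpha$. Its left-hand side is defined on an open interval and has a negative derivative there. Hence a solution is unique, exists for an open set of triples $(p,q,\beta)$, and is a $C^3$ function of them. We denote it by $\alpha(\beta)$; note that $\alpha(1)=0$. For $\beta\in(0,1]$, the intermediate value theorem provides a solution between $(1-\beta)\min_j y_j$ and $(1-\beta)\max_j y_j$. In that case $\alpha(\beta)+\beta y_i\in[\min_jy_j,\max_jy_j]$ for all $i$.

Let $R_\beta(p,q)$ be the vector of the summands in (9). It is the unique $q'\in\mathcal P_m^+$ such that $y(p,q')-\beta y(p,q)$ is a multiple of $\mathbf 1$. Define
$$
G_i(\beta)=g(\alpha(\beta)+\beta y_i)/\beta,\qquad\text{so that}\qquad \beta^{-1}W(p,R_\beta(p,q))=\operatorname{diag}(G_i(\beta)/p_i).
$$
Since $R_\beta(p,R_b(p,q))=R_{b\beta}(p,q)$, replacing $q$ by $R_b(p,q)$ replaces $G_i(\beta)$ by $b\,G_i(b\beta)$. We call this *rescaling at $b$*.

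Let $c(p,q)$ be the average of the $y_i$ with weights proportional to $q_i/g(y_i)$. Equivalently, it is the unique $c$ such that $\sum_iq_i\rho_c(p_i/q_i)=0$. Differentiating (9) gives $\alpha'(1)=-c(p,q)$, whence
$$
G_i'(1)=-h(y_i,c(p,q)),\qquad\text{where } h(z,c)=g(z)+g'(z)(c-z). \tag{10}
$$
The function $z\mapsto\rho_c(\psi(z))=(z-c)/g(z)$ has derivative $h(z,c)/g(z)^2$. Thus $\rho_c'(x)$ and $h(\phi'(x),c)$ have the same sign.

Finally, the set $O_+$ of those $c$ for which $\rho_c(x)\ge\lambda(x-1)$ for some $\lambda$ and all $x$ is closed. Indeed, any such $\lambda$ lies in $[-2\rho_c(1/2),\rho_c(2)]$, so one can pass to the limit along a subsequence. The set $O_-$ defined by the reverse inequality is closed for the same reason. The one-sided numbers form the closed set $O_+\cup O_-$.

**Lemma 17.** *Under Condition 8, $G_i'(1)<0$ for all $m$, all $p,q\in\mathcal P_m^+$ and all $i$.*

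**Proof.** Let $c=c(p,q)$ and $x_i=p_i/q_i$. By (10), we must show that $h(y_i,c)>0$. If $p=q$, then $y_i=c$ and $h(y_i,c)=g(c)>0$. Assume that $p\ne q$.

Suppose first that $c$ is not one-sided. The same is then true of every $c'$ near $c$, so $h(y_i,c')\ge0$ for all such $c'$. The function $h(y_i,\cdot)$ is affine and not identically zero. Hence $h(y_i,c)>0$.

Suppose next that $c$ is one-sided, with constant $\lambda$. The terms of the vanishing sum $\sum_iq_i\{\rho_c(x_i)-\lambda(x_i-1)\}$ have the same sign, so they are all zero. Each $x_i$ is therefore an extremum of $x\mapsto\rho_c(x)-\lambda(x-1)$, and $\rho_c'(x_i)=\lambda$. The largest $x_j$ satisfies $x_j>1$ and $y_j>c$. Hence $\lambda(x_j-1)=\rho_c(x_j)>0$, and $\lambda>0$. ∎

**Proof of Theorem 9 (i).** Let $p_0=\mathcal S^*(q_0)$. The diagonal matrix $\beta^{-1}W(p',R_\beta(p,q))$ is a $C^1$ function of $(p',p,q,\beta)$ near $(p_0,p_0,q_0,1)$. By Lemma 17, the $\beta$-derivatives of its diagonal entries are negative at that point. There are thus closed balls $U$ and $V$ centered at $p_0$ and $q_0$, and constants $\epsilon>0$ and $\beta_0\in(0,1)$, such that these derivatives are at most $-2\epsilon$ for $p,p'\in U\cap\mathcal P_m$, $q\in V$ and $\beta\in[\beta_0,1]$.

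Fix such $p$ and $q$, and $\beta\in[\beta_0,1)$. Integrating from $\beta$ to $1$ shows that
$$
D_\phi(\cdot\mid R_\beta(p,q))-\beta D_\phi(\cdot\mid q)
$$
has Hessian matrix at least $2\epsilon\beta(1-\beta)I_m$ on the convex set $U\cap\mathcal P_m$. Its gradient at $p$ is a multiple of $\mathbf 1$, hence orthogonal to $p'-p$. Taylor's formula gives (6) with $R=R_\beta$ and $\kappa=\epsilon\beta(1-\beta)$. Since $R_\beta(p,q)\to q$ uniformly as $\beta\to1$, Lemma 7 applies. ∎

Part (ii) of Theorem 9 is the combination of the next two lemmas. Call $(p,q,v)$ a *degenerate triple* if $p\ne q$ belong to $\mathcal P_m^+$, the vector $v\neq0$ is orthogonal to $\mathbf 1$ and to $y(p,q)$, and
$$
G=\sum_{i=1}^m\frac{v_i^2}{p_i}\,G_i\qquad\text{satisfies}\qquad G'(1)=0<G''(1). \tag{11}
$$

**Lemma 18.** *If Condition 8 fails, there is a degenerate triple with $m\le6$.*

**Proof.** *Step 1: a pair with $G_1'(1)>0$.* Choose $c$ that is not one-sided and $x_1$ with $\rho_c'(x_1)<0$. The vectors $e(x)=(x-1,\rho_c(x))$, $x>0$, do not all lie in a closed half-plane bounded by a line through the origin. They therefore generate $\mathbb R^2$ as a convex cone. By Carathéodory's theorem, $-e(x_1)$ is a positive combination of at most two of them.

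After normalization, we obtain $m\le3$, $q\in\mathcal P_m^+$ and $x_1,\dots,x_m$ such that $\sum_iq_ie(x_i)=0$. Put $p_i=q_ix_i$. Then $p\in\mathcal P_m^+$ and $c(p,q)=c$, so $G_1'(1)>0$ by (10).

*Step 2: an auxiliary function.* Since $G_1(\beta)\to\infty$ as $\beta\to0^+$, the function $G_1'$ has a largest zero in $(0,1)$. After rescaling at this zero, $G_1'$ vanishes at $1$ and is positive immediately to the right of $1$.

For the rescaled pair, let $z=c(p,q)$ and $G_0(\beta)=g(\alpha(\beta)+\beta z)/\beta$. Then $G_0'(1)=-g(z)<0$. The ratio $r=-G_1'/G_0'$ is $C^1$ near $1$, vanishes at $1$ and is positive immediately to the right of $1$. By the mean value theorem, there is $b>1$ close to $1$ with $r(b)>0$ and $r'(b)>0$. Rescale at $b$ and replace $z$ by $\alpha(b)+bz$. This transforms $G_0$ in the same way as the other $G_i$, and we now have
$$
G_0'(1)<0,\qquad r(1)>0,\qquad r'(1)>0. \tag{12}
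$$

*Step 3: adding and splitting cells.* Add a cell with index $0$ by replacing $p$ and $q$ with
$$
\big(\epsilon\psi(z),\,(1-\epsilon\psi(z))p\big)\qquad\text{and}\qquad\big(\epsilon,\,(1-\epsilon)q\big).
$$
The component of $y$ in the new cell is $z$. Equation (9) for the new pair is $C^3$ in $(\alpha,\beta,\epsilon)$ near $(0,1,0)$ and reduces to the previous equation at $\epsilon=0$. By the implicit function theorem, the functions $G_0$ and $G_1$ of the new pair converge to the previous ones in $C^2$ near $1$ as $\epsilon\to0$. Fix $\epsilon>0$ so small that (12) still holds.

The function $G=G_1+r(1)G_0$ satisfies $G'=\{r(1)-r\}G_0'$. Hence $G'(1)=0$ and $G''(1)=-r'(1)G_0'(1)>0$. Also $p\ne q$, because $G_1'(1)>0$.

Finally, split each of the cells $0$ and $1$ into two equal halves, in both $p$ and $q$. This leaves $\alpha$ unchanged. Let $v$ have entries $\pm\frac12\sqrt{r(1)p_0}$ on the halves of cell $0$ and $\pm\frac12\sqrt{p_1}$ on the halves of cell $1$, where $p_0$ and $p_1$ here denote the masses before splitting, and let $v$ vanish elsewhere. Then $v$ is orthogonal to $\mathbf 1$ and to $y$, and the sum in (11) equals $G$. ∎

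**Lemma 19.** *If $(p_0,q_0,v)$ is a degenerate triple in $\mathbb R^m$, there is a polynomial model in $\mathcal P_m^+$, of degree at most four and with $k=m-2$, such that Conditions 3 and 4 hold at $q_0$ with $\mathcal T=\mathcal P_m^+$, $\mathcal S^*(q_0)=p_0$, $H_0$ is singular and* (7) *holds.*

**Proof.** Since $p_0\ne q_0$, the vector $y^0=y(p_0,q_0)$ is not a multiple of $\mathbf 1$. Let the columns of the $m\times k$ matrix $A$ form a basis of $\{\mathbf 1,y^0\}^\perp$, the first column being $v$. Choose $\nu$ with $\nu^\top\mathbf 1=0$ and $\nu^\top y^0=1$. We look for a model of the form
$$
\mathcal S(\theta)=p_0+A\theta+F(\theta)\nu,\qquad F=F_2+F_3+F_4,
$$
where $F_j$ is a homogeneous polynomial of degree $j$. Any such $\mathcal S$ is an injective immersion, with values in $\mathcal P_m^+$ near $0$.

*Step 1: the Hessian matrix at critical points.* The columns of $(A,\nu)$ form a basis of $\mathbf 1^\perp$ and $\Delta$ is positive definite, so $(A,\nu)^\top\Delta$ is injective on $\mathbf 1^\perp$. By the implicit function theorem, for $(p,w,\beta)\in\mathcal P_m^+\times\mathbb R^k\times\mathbb R$ near $(p_0,0,1)$, there is a unique $q=Q(p,w,\beta)\in\mathcal P_m^+$ near $q_0$ such that
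$$
A^\top y(p,q)=-\beta w,\qquad \nu^\top y(p,q)=\beta .
$$
The map $Q$ is $C^3$, and $Q(p_0,0,\beta)=R_\beta(p_0,q_0)$. Define the $C^2$ matrix-valued function
$$
B(p,w,\beta)=\beta^{-1}(A+\nu w^\top)^\top\,W(p,Q(p,w,\beta))\,(A+\nu w^\top).
$$
It does not depend on $F$, and $B_{11}(p_0,0,\beta)=G(\beta)$.

For $(\theta,q)$ near $(0,q_0)$, put $y=y(\mathcal S(\theta),q)$ and $\beta=\nu^\top y$. Then $\nabla_\theta f=A^\top y+\beta\nabla F(\theta)$. This gradient vanishes if and only if $q=Q(\mathcal S(\theta),\nabla F(\theta),\beta)$, and in that case
$$
\nabla_\theta^2f(\theta,q)=\beta K(\theta,\beta),\qquad K(\theta,\beta)=\nabla^2F(\theta)+B(\mathcal S(\theta),\nabla F(\theta),\beta). \tag{13}
$$

*Step 2: choice of $F$.* For $L>0$, choose $F_2$ such that $K(0,1)=\operatorname{diag}(0,L,\dots,L)$. Let
$$
\sigma=K_{11}-K_{1*}K_{**}^{-1}K_{*1}
$$
be the Schur complement, where $*$ stands for the indices $2,\dots,k$. If $k=1$, then $\sigma=K$. With $b=\partial_\beta B_{*1}(p_0,0,1)$, which does not depend on $L$, (11) gives
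$$
\sigma(0,\beta)=\{G''(1)/2-\|b\|^2/L\}(\beta-1)^2+o((\beta-1)^2).
$$
Fix $L$ so large that the coefficient in braces is positive.

Adding a term $F_j$ with $j\ge3$ changes $K$ by $\nabla^2F_j(\theta)+O(\|\theta\|^{j-1})$. At $K(0,1)$, the differential of the Schur complement with respect to the matrix is the $(1,1)$ entry. Hence $\sigma(0,\cdot)$ is unchanged, and $\sigma$ changes by
$$
\partial_1^2F_j(\theta)+O(\|(\theta,\beta-1)\|^{j-1}).
$$
Every linear form in $\theta$ equals $\partial_1^2F_3$ for some $F_3$. We can therefore choose $F_3$ such that $\nabla\sigma(0,1)=0$. Then take $F_4=C\|\theta\|^4$. This adds $C(4\|\theta\|^2+8\theta_1^2)$ to the second-order Taylor polynomial of $\sigma$, which becomes positive definite for large $C$. Thus, near $(0,1)$,
$$
\sigma(\theta,\beta)\asymp\|\theta\|^2+(\beta-1)^2, \tag{14}
$$
where $\asymp$ means that each side is bounded by a positive multiple of the other.

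*Step 3: reduction to one variable.* Write $\theta=(u,\eta)\in\mathbb R\times\mathbb R^{k-1}$. At $(0,q_0)$, we have $\nabla_\theta f=0$ and $\nabla^2_\theta f=\operatorname{diag}(0,L,\dots,L)$. There is therefore a small closed ball $E$ centered at $0\in\mathbb R^{k-1}$ such that, for $(u,q)$ near $(0,q_0)$, the function $f(u,\cdot,q)$ is strictly convex on $E$ with an interior minimizer $\eta(u,q)$. The function $\eta$ is $C^3$, and $\eta$ and $\partial_u\eta$ vanish at $(0,q_0)$. Let
$$
\Gamma(u,q)=\frac{\partial}{\partial u}\min_{\eta\in E}f(u,\eta,q)=(\partial_uf)(u,\eta(u,q),q).
$$
This function is $C^3$ and vanishes at $(0,q_0)$, where its differential is $(\dot u,\dot q)\mapsto-v^\top\Delta\dot q$. Its derivative $\partial_u\Gamma$ is the Schur complement of $\nabla^2_\theta f$. By (13),
$$
\partial_u\Gamma(u,q)=\beta\,\sigma(\theta,\beta)\qquad\text{whenever }\Gamma(u,q)=0, \tag{15}
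$$
where $\theta=(u,\eta(u,q))$. By (14), this is positive unless $(\theta,\beta)=(0,1)$, that is, unless $(u,q)=(0,q_0)$.

Since $v^\top\Delta v>0$, there is a $C^3$ function $\gamma$ with $\gamma(0)=0$ and $\Gamma(u,q_0+\gamma(u)v)=0$ for small $u$. Along this curve, $\eta$ and $\beta-1$ are $O(u)$. Implicit differentiation, (14) and (15) give $\gamma'(u)\asymp u^2$. By Taylor's formula, $\gamma(u)/u^3$ thus has a positive limit at $0$. Consequently, for some $a>0$,
$$
\Gamma(u,q_0)=\{v^\top\Delta v+o(1)\}\gamma(u)=au^3+o(u^3).
$$

*Step 4: unicity and expansion.* Take $\bar\Theta=[-\delta,\delta]\times E$, with $\delta$ so small that Step 3 applies and $\Gamma(u,q_0)$ has the sign of $u$ on $[-\delta,\delta]$. Then $p_0$ is the unique φ-projection of $q_0$, and $H_0=K(0,1)$ is singular.

For $q\ne q_0$ near $q_0$, the function $\Gamma(\cdot,q)$ is negative at $-\delta$ and positive at $\delta$. By (15), its derivative is positive at each of its zeros. It therefore has exactly one zero $u(q)$, and the φ-projection of $q$ is unique. Conditions 3 and 4 hold, and $u(q)\to0$ as $q\to q_0$. Finally,
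$$
0=\Gamma(u(q),q)=\{a+o(1)\}\,u(q)^3-v^\top\Delta(q-q_0)+o(\|q-q_0\|)
$$
and
$$
\mathcal S^*(q)=p_0+u(q)v+O(u(q)^2+\|q-q_0\|).
$$
Since the cube root is Hölder continuous with exponent $1/3$, (7) follows with $\ell(z)=v^\top\Delta z/a$. ∎

## C Proofs of the results of Section 3.3

Call an affine map $\tau(z)=\alpha+\beta z$ with $\beta>0$ *admissible* on a compact interval $\mathcal J\subset\mathcal I$ if $\tau(\mathcal J)\subset\mathcal I$ and
$$
g(\tau(z))>\beta g(z) \tag{16}
$$
for all $z\in\mathcal J$.

**Lemma 20.** *Consider a problem of type* (F) *or* (H) *satisfying Condition 3. Suppose that, on every compact interval $\mathcal J\subset\mathcal I$, there are admissible maps arbitrarily close to the identity, with $\alpha=0$ in the case of type* (F)*. Then the problem is stable.*

**Proof.** Take closed balls $U,V\subset(0,\infty)^m$ centered at $s_0$ and $t_0$. Let $\mathcal J$ contain all $y_i(s,t)$ with $(s,t)\in U\times V$. For $\tau$ admissible on $\mathcal J$, define
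$$
R_i(s,t)=s_i/\psi(\tau(y_i(s,t))).
$$
Then $R(s,t)\to t$ uniformly as $\tau$ tends to the identity.

Fix $(s,t)\in U\times V$ and write
$$
\Xi(s')=D_\phi(s'\mid R(s,t))-\beta D_\phi(s'\mid t)-\alpha\mathbf 1^\top s'=\sum_{i=1}^m\xi_i(s_i').
$$
For $x$ in the $i$th coordinate projection of $U$,
$$
\xi_i'(x)=\phi'(x/R_i)-\tau(\phi'(x/t_i)),\qquad x\,\xi_i''(x)=g(\phi'(x/R_i))-\beta g(\phi'(x/t_i)).
$$
By (16), $\xi_i''>0$ at every zero of $\xi_i'$. Since $\xi_i'(s_i)=0$, the point $s_i$ is the only zero, and it is the strict minimizer of $\xi_i$.

Thus $\Xi(s')>\Xi(s)$ for $s'\in U\setminus\{s\}$, and at $s$ the function $\Xi$ has zero gradient and a positive definite Hessian matrix. By Taylor's formula near $s'=s$ and compactness of $U\times U\times V$, there is $\kappa>0$ such that $\Xi(s')-\Xi(s)\ge\kappa\|s'-s\|^2$ on that set. For $s,s'\in\mathcal M$, we have $\alpha\mathbf 1^\top(s'-s)=0$ for both types. This is (6), and Lemma 7 applies. ∎

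**Proof of the first assertions of Theorems 10 and 11.** For $c\in\mathcal I$ and $\beta\in(0,1)$, let $\tau_{c,\beta}(z)=c+\beta(z-c)$. This map satisfies (16) at $z=c$. For $z\ne c$, (16) is equivalent to
$$
|\rho_c(\psi(\tau_{c,\beta}(z)))|<|\rho_c(\psi(z))|.
$$
If $\rho_0$ is strictly increasing, the maps $\tau_{0,\beta}$ are therefore admissible on every $\mathcal J$. By Lemma 20, this settles type (F).

Now assume the criterion of Theorem 11 and fix $\mathcal J$. Let $C_+$ be the set of $c\in\mathcal J$ such that, for all $\beta\in(0,1)$, the map $\tau_{c,\beta}$ satisfies (16) on $\mathcal J\cap[c,\infty)$. Define $C_-$ in the same way with $\mathcal J\cap(-\infty,c]$. These sets contain $\max\mathcal J$ and $\min\mathcal J$, respectively, and by assumption they cover $\mathcal J$. As $\mathcal J$ is connected, some $c_0$ lies in one of them and in the closure of the other. The two cases are symmetric, so let $c_0\in C_+\cap\overline{C_-}$.

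Fix $\beta\in(0,1)$ and put $\tau_1=\tau_{c_0,\beta}$. Passing to the limit along $C_-$ shows that $g\circ\tau_1\ge\beta g$ on all of $\mathcal J$. The inequality is strict on $\mathcal J\cap[c_0-\delta,\infty)$ for some $\delta>0$. Choose $c\in C_-$ with $c\ge c_0-\delta$, and put $\tau_2=\tau_{c,\beta'}$, which maps $\mathcal J$ into itself. For $z\in\mathcal J$ with $z\le c$,
$$
g(\tau_1(\tau_2(z)))\ge\beta g(\tau_2(z))>\beta\beta'g(z).
$$
On the compact set $\mathcal J\cap[c,\infty)$, the inequality $g\circ\tau_1\circ\tau_2>\beta\beta'g$ holds by continuity when $\beta'$ is close to $1$. Hence $\tau_1\circ\tau_2$ is admissible. It can be taken arbitrarily close to the identity, so Lemma 20 applies. ∎

**Proof of the second assertions of Theorems 10 and 11.** For Theorem 11, let $c$ be a value at which the criterion fails. Replacing $\phi(x)$ by $\phi(x)-cx$ changes $D_\phi(\cdot\mid t)$ by a constant on $\mathcal P_m$. In both theorems we may thus work with $c=0\in\mathcal I$.

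Suppose that $\rho_0$ is not strictly increasing on $[\psi(0),\infty)$. Then there are $0<z_1<z_2$ with $z_1/g(z_1)\ge z_2/g(z_2)$, so $z/g(z)$ attains its maximum over $[0,z_2]$ at an interior point $z_+$. Similarly, if $\rho_0$ is not strictly increasing on $(0,\psi(0)]$, then $z/g(z)$ has a local minimum at some $z_-<0$. With $\mu_\pm=g(z_\pm)/z_\pm$, we obtain
$$
g(z)\ge\mu_\pm z\quad\text{for $z$ near $z_\pm$, with equality at $z_\pm$}. \tag{17}
$$
At least one sign is available in Theorem 10, and both are available in Theorem 11.

For $a,C>0$, let $s_\pm$ be the analytic solution near $0$ of
$$
s''=-\mu_\pm\frac{(s')^2}{s}\pm C\theta^2,\qquad s(0)=a,\qquad s'(0)=|\mu_\pm|^{-1/2}.
$$
For any positive curve $\mathcal S$, with $y=y(\mathcal S(\theta),t)$, (2) gives
$$
\partial_\theta^2f(\theta,t)=\sum_{i=1}^m\Big\{g(y_i)\frac{\mathcal S_i'(\theta)^2}{\mathcal S_i(\theta)}+y_i\,\mathcal S_i''(\theta)\Big\}. \tag{18}
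$$
Suppose that $\mathcal S_i(\theta)$ is $s_\pm(\theta)$ or $s_\pm(-\theta)$, and that $t_{0,i}=a/\psi(z_\pm)$. Then the $i$th summand equals
$$
\{g(y_i)-\mu_\pm y_i\}\,\mathcal S_i'(\theta)^2/\mathcal S_i(\theta)\pm Cy_i\theta^2.
$$
By (17), it vanishes at $(0,t_0)$ and is at least $C|z_\pm|\theta^2/2$ near that point.

For Theorem 10, take $\mathcal S(\theta)=(s_\pm(\theta),s_\pm(-\theta))$ with an available sign.

For Theorem 11, take $s_+(\theta)$, $s_+(-\theta)$, $s_-(\theta)$ and $s_-(-\theta)$ as the first four components of $\mathcal S$. Fix $a$ so small that both $\mathcal S(0)$ and $t_0$ can be completed to elements of $\mathcal P_5^+$, and put $\mathcal S_5=1-\sum_{i\le4}\mathcal S_i$. The terms $\pm C\theta^2$ cancel, so
$$
\mathcal S_5''=\mu_+\sum_{i=1,2}(\mathcal S_i')^2/\mathcal S_i+\mu_-\sum_{i=3,4}(\mathcal S_i')^2/\mathcal S_i .
$$
This function is even and vanishes at $0$, so it equals $b\theta^2+O(\theta^4)$. The coefficient $b$ involves only derivatives of $s_\pm$ at $0$ of order at most three, and these do not depend on $C$. Neither does $y_5(\mathcal S(0),t_0)$. For large $C$, the fifth summand in (18) is therefore dominated by the first four near $(0,t_0)$.

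In both cases, $\partial_\theta^2f(0,t_0)=0$, and there are $\epsilon,\delta>0$ such that $\partial_\theta^2f(\theta,t)\ge\epsilon\theta^2$ for $|\theta|\le\delta$ and all $t$ near $t_0$ in $\mathbb R^m$. Hence $f(\cdot,t)$ is strictly convex on $\bar\Theta=[-\delta,\delta]$. The even function $f(\cdot,t_0)$ is minimal at $0$. Since $\mathcal S_1'(0)\ne0$, Conditions 3 and 4 hold for small $\delta$, and $H_0=0$. ∎

## D Proofs of the results of Section 4

**Proof of Proposition 12.** We have $g'(\phi'(x))=1+x\phi'''(x)/\phi''(x)$, so $g$ is concave. Its graph lies below its tangents, which means that $h(z,c)\ge g(c)>0$ for all $z,c\in\mathcal I$. Hence $\rho_c'>0$. ∎

**Proof of Proposition 14.** The case $d=1$ follows from Proposition 12. Let $d\ge2$. We show that infinitely many $c$ are not one-sided, while $\rho_c$ is nondecreasing for at most one $c$.

Suppose that every $c$ is one-sided. Evaluating at $x=1$ shows that every $c<\phi'(1)$ belongs to $O_+$ and every $c>\phi'(1)$ belongs to $O_-$. These sets are closed, so $c=\phi'(1)$ belongs to both. For this $c$, we have $\rho_c(1)=0$ and $\rho_c'(1)=1$, which forces $\lambda=1$ in both inequalities. Hence $\rho_c(x)=x-1$. Differentiating $\phi'-c=x(x-1)\phi''$ gives $x\phi'''=-2\phi''$, which contradicts $d\ge2$. The numbers that are not one-sided thus form a nonempty open set.

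Next, let $L(u)=\phi'(e^u)-c$, so that $\rho_c(e^u)=L(u)/L'(u)$. Then
$$
L(u)=b+\sum_{j=1}^dw_jE_j(u),
$$
where $E_j(u)=e^{\lambda_ju}/\lambda_j$ if $\lambda_j\ne0$, $E_j(u)=u$ if $\lambda_j=0$, and $b+c$ does not depend on $c$. The derivative of $L/L'$ has the sign of
$$
N(u)=L'(u)^2-L(u)L''(u)=\sum_{j,l}w_jw_l\{e^{\lambda_ju}-\lambda_lE_j(u)\}e^{\lambda_lu}-bL''(u).
$$
The terms with $j=l$ and $\lambda_j\neq0$ vanish. As $u\to\infty$, we obtain
$$
N(u)\sim-w_1w_2\frac{(\lambda_1-\lambda_2)^2}{\lambda_1\lambda_2}e^{(\lambda_1+\lambda_2)u}\ \text{ if }\lambda_2>0,\qquad N(u)\sim-w_1w_2\lambda_1ue^{\lambda_1u}\ \text{ if }\lambda_2=0.
$$
Symmetrically, if $\lambda_{d-1}\le0$, then $N$ is negative near $-\infty$. In these cases no $\rho_c$ is nondecreasing.

The only remaining case is $d=2$ with $\lambda_1>0>\lambda_2$. Then, for some constant $C$,
$$
N(u)=Ce^{(\lambda_1+\lambda_2)u}-b\,(w_1\lambda_1e^{\lambda_1u}+w_2\lambda_2e^{\lambda_2u}).
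$$
This is negative near $+\infty$ if $b>0$, and near $-\infty$ if $b<0$. Only one value of $c$ gives $b=0$. ∎

**Proof of Proposition 15.** On $(0,1/3)$, the left-hand side of (8) decreases from $\infty$ to $0$, while the right-hand side is positive, bounded and increasing. So $a$ is well defined.

Let $p_0=(a/2,a/2,1-a)$, $q(b)=(b/2,b/2,1-b)$ and $v=(1,-1,0)$, so that $q_0=q(1/3)$. Since $\phi'(x)=\log x+1-1/x$, the vector $y=y(p_0,q(b))$ satisfies $y_1=y_2$, $g(y_1)=1+b/a$ and
$$
y_3-y_1=\omega(b):=\log\frac{b(1-a)}{a(1-b)}+\frac{b-a}{a(1-a)}.
$$
We have $\omega'>0$ and $\omega(1/3)>0$, and $R_\beta(p_0,q_0)=q(b)$ for $\beta=\omega(b)/\omega(1/3)$. In the variable $b$, the function $G$ in (11) is a positive multiple of $(a+b)/\omega(b)$, whose derivative is
$$
\{\omega(b)-(a+b)\omega'(b)\}/\omega(b)^2 .
$$
By (8), the numerator vanishes at $b=1/3$. Its derivative there is $-(a+1/3)\,\omega''(1/3)$, which is positive because $\omega''(b)=(2b-1)/\{b(1-b)\}^2$. Hence $(p_0,q_0,v)$ is a degenerate triple, and Lemma 19 applies. ∎
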